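# Variational inference with singular approximations: a two-thirds law

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout posteriors, ensembles and low rank Gaussians are singular relative to the posterior they approximate, and so cannot be fitted by minimising the Kullback–Leibler (KL) divergence. Hron et al. (2018) proposed the Quasi-KL (QKL) divergence instead. They left open whether its minimisers are good approximations, and when it can replace a Wasserstein distance. We study this question for all objectives whose minibatch estimates are unbiased, and for smooth posteriors that satisfy Talagrand's inequality but need not be log-concave. If the variational family approximates the posterior to normalised Wasserstein accuracy $\varepsilon\le1$, the best possible guarantee for the fitted approximation is of order $\varepsilon^{2/3}$. Our upper and lower bounds match up to a universal constant for all $\varepsilon$ above a threshold which vanishes as the dimension and condition number grow. For objectives made of an expected loss and a regulariser, they match for every $\varepsilon$. The optimal rate is attained by an explicit evidence bound, which equals QKL up to a constant for smooth distributions on affine subspaces. Finally, we prove that KL integrated over Gaussian noise levels, which gives up unbiased minibatching, is equivalent to the squared Wasserstein distance and attains the rate $\varepsilon$.

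## 1. Introduction

Kingma et al. (2015) and Gal & Ghahramani (2016) interpreted dropout as Variational Inference (VI). Hron et al. (2018) pointed out that several of the resulting approximations live on null sets of the posterior, so that the KL divergence is not finite. They showed that two proposed repairs share a renormalised limit, QKL. They then asked whether minimising QKL produces a sensible approximation, and when it is a good substitute for costlier discrepancies such as Wasserstein distances.

A replacement for KL has to meet two demands: 1) it should be possible to optimise it on minibatches; 2) if the variational family contains a good approximation, its minimiser should be nearly as good. QKL meets the first and the Wasserstein distance the second. This paper determines how far the two demands are compatible.

Let the posterior on $\mathbb R^D$ have a $\beta$-smooth log density and satisfy Talagrand's inequality with constant $\alpha$. Suppose the family comes within Wasserstein distance $\varepsilon\sqrt{D/\beta}$ of it, where $\varepsilon\le1$. Our main result is that the best achievable worst case error is, up to a universal constant,

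$$\varepsilon^{2/3}\sqrt{D/\alpha}\,.$$

It consists of two statements:

(a) no objective with unbiased minibatch estimates does better, provided $\varepsilon\ge\max\{D^{-3/4},(\alpha/\beta)^{3/2}\}$;

(b) a single objective, which depends only on $\beta$, attains this error for every family and every $\varepsilon$.

Section 3 proves (a). It also removes the restriction on $\varepsilon$ for objectives of the usual form, an expected loss plus an arbitrary regulariser (Knoblauch et al., 2022). Section 4 proves (b) and draws the consequences for QKL. On smooth distributions over affine subspaces, QKL is the rate-optimal objective up to an explicit additive constant. On finitely supported distributions it is only a limit of that objective, and the guarantee is lost in the limit.

Section 5 shows that the loss can be avoided by giving up unbiased minibatching. The integrated KL divergence used to train implicit samplers (Luo et al., 2023; He et al., 2025) achieves exponent one over the same class of posteriors.

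Earlier Wasserstein guarantees for VI bound the error in terms of the divergence attained (Huggins et al., 2020), and that divergence is infinite for singular approximations. Other analyses treat particular families, such as Gaussians and their mixtures (Lambert et al., 2022; Huix et al., 2024). We know of no earlier comparison with the best Wasserstein approximation in an arbitrary family, nor of a lower bound covering all these objectives.

## 2. Background

Let $\mathcal P_2$ be the set of distributions on $\mathbb R^D$ with finite second moment, $W_2$ the quadratic Wasserstein distance, and $\mathrm h$ the differential entropy. The posterior $P$ has density $p=e^{-V}$. If $Q$ has density $q$ with respect to (w.r.t.) the counting measure on a finite set, or w.r.t. the Lebesgue measure on an affine subspace, then

$$\mathrm{QKL}(Q\|P)=\mathbb E_Q\log(q/p).$$

A function is *$\lambda$-smooth* if its gradient is $\lambda$-Lipschitz. We write $\mathcal C=\mathcal C(\alpha,\beta,D)$ for the class of $P\in\mathcal P_2$ such that $V$ is $\beta$-smooth and Talagrand's inequality holds:

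$$W_2^2(\nu,P)\le\frac2\alpha\,\mathrm{KL}(\nu\|P)\qquad\text{for all }\nu\in\mathcal P_2.\tag{1}$$

Equation (1) is satisfied when $V$ is $\alpha$-strongly convex (Otto & Villani, 2000). It is also satisfied by every $\alpha^{-1/2}$-Lipschitz image of the standard Gaussian, so $\mathcal C$ contains non-log-concave distributions. Testing (1) on translates of $P$ shows that $\kappa:=\beta/\alpha\ge1$. The total variance of any $P\in\mathcal C$ lies between $D/\beta$ and $D/\alpha$, which explains our choice of units.

A family $\mathcal Q\subset\mathcal P_2$ is *$\varepsilon$-accurate* for $P$ if

$$\inf_{Q\in\mathcal Q}W_2(Q,P)\le\varepsilon\sqrt{D/\beta}.$$

An *objective* is any function $F\colon\mathcal Q\times\mathcal C\to\mathbb R$, to be minimised over its first argument. It may be designed with knowledge of $\mathcal Q$, $\alpha$, $\beta$ and $\varepsilon$.

To formalise minibatching, split the data into two halves. Let $P_+$ and $P_-$ be the posteriors obtained by counting one half twice and dropping the other. The full posterior then has density $p_0\propto\sqrt{p_+p_-}$. We call $F$ **decomposable** if, for every such triple in $\mathcal C$,

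$$F(Q,P_0)=\tfrac12F(Q,P_+)+\tfrac12F(Q,P_-)+\text{const.},\tag{2}$$

where the constant does not depend on $Q$. In words, evaluating $F$ on a randomly chosen half is unbiased.

We say $F$ is of **ELBO type** if $F(Q,P)=\mathbb E_QV+R(Q)$ for some function $R$, like the negative evidence lower bound (ELBO). Such objectives are decomposable. Up to scaling, they include KL, QKL, their tempered versions, and the expected log loss plus any divergence from a fixed prior.

Decomposable objectives may also inject noise, as in the convolutional approach of Gal & Ghahramani (2016), or use any linear functional of $V$ and its derivatives. Stein discrepancies, importance weighted bounds and objectives with a data-dependent inner optimisation are generally not decomposable.

Throughout, $\omega(\varepsilon):=\max\{\varepsilon,\varepsilon^{2/3}\}$.

## 3. Limits of decomposable objectives

**Theorem 1.** *There is a universal constant $c>0$ such that the following holds for all $D\ge2$, $\kappa\ge32$ and $\varepsilon>0$.*

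*(i) Assume $\varepsilon\ge\max\{D^{-3/4},\kappa^{-3/2}\}$. There is a family $\mathcal Q$ of two finitely supported distributions with the following property. For every decomposable $F$, there is a $P\in\mathcal C$ for which $\mathcal Q$ is $\varepsilon$-accurate, and yet $F(\cdot,P)$ has a minimiser $\widehat Q$ with*

$$W_2(\widehat Q,P)\ge c\,\omega(\varepsilon)\sqrt{D/\alpha}.$$

*(ii) For objectives of ELBO type, the same is true for every $\varepsilon>0$, and $V$ can be taken $\alpha$-strongly convex.*

Proofs are collected in the appendix. For $\varepsilon\le1$, the theorem says that the approximation error can be amplified by a factor of order $\sqrt\kappa\,\varepsilon^{-1/3}$. The argument works equally for families with densities, so it also applies to ordinary VI.

Part (i) rests on a consequence of Equation (2): if both halves of the data prefer the same approximation, then so does the whole. This is the consistency property of scoring rules in social choice (Young, 1975). We construct $P_+$ and $P_-$ that are both close to one Gaussian, while $P_0$ is far from it.

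Each of $P_\pm$ has ripples of wavelength $\varepsilon^{1/3}$ and height $\varepsilon^{2/3}$ in $D-1$ coordinates. Such ripples have bounded curvature and move mass by only $\varepsilon$. Their amplitude depends on the remaining coordinate, whose variance is of order $1/\alpha$. In the geometric mean, the ripples cancel to first order but leave a potential of size $D\varepsilon^{4/3}$ acting on that coordinate. This displaces it by $\varepsilon^{2/3}\sqrt{D/\alpha}$. Entropic forces of this kind are known from two-scale diffusions (Duncan et al., 2016). Part (ii) uses a simpler ripple together with the monotonicity condition of Rochet (1987).

The small size of the family is not essential. In our construction, a reflection exchanges $P_+$ and $P_-$. If $F$ is invariant under isometries, it therefore has the same minimisers for $P_+$ and $P_0$ over any family of reflection symmetric distributions, however rich.

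## 4. Curvature-limited KL divergence

The entropy of $Q$ is the least cross-entropy that any density achieves against it. For singular $Q$ this is $-\infty$, because the density can be arbitrarily sharp. We rule this out by limiting the curvature. For $Q\in\mathcal P_2$, define

$$H_\lambda(Q):=\inf\Big\{\mathbb E_QU:\ U\text{ is }\lambda\text{-smooth},\ \int e^{-U}=1\Big\},$$

and define the *curvature-limited KL* (CKL) divergence by

$$\mathrm{CKL}_\lambda(Q\|P):=\mathbb E_QV-H_\lambda(Q).\tag{3}$$

$H_\lambda$ is an instance of the model-restricted entropy of Xu et al. (2020). CKL is also related to the $(f,\Gamma)$-divergences of Birrell et al. (2022), which restrict a log density ratio. Restricting the density itself keeps $H_\lambda$ independent of the data, so CKL is of ELBO type.

**Proposition 2.** *Let $Q\in\mathcal P_2$.*

*(i) $H_\lambda(Q)$ is finite and invariant under isometries. It equals $\mathrm h(Q)$ if $Q$ has a $\lambda$-smooth log density on $\mathbb R^D$.*

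*(ii) For every $\lambda$-smooth unnormalised log posterior $f$,*

$$\mathbb E_Qf+H_\lambda(Q)\le\log\int e^{f},$$

*and $H_\lambda(Q)$ is the largest number with this property.*

*(iii) $H_\lambda(Q_1\otimes Q_2)=H_\lambda(Q_1)+H_\lambda(Q_2)$.*

CKL thus corresponds to the tightest evidence bound of ELBO type for smooth models. It is also comparable to the Wasserstein distance from both sides.

**Theorem 3.** *Let $P\in\mathcal C$ and $Q\in\mathcal P_2$, and define $\varepsilon$ by $W_2(Q,P)=\varepsilon\sqrt{D/\beta}$. Then*

$$\frac\alpha4\,W_2^2(Q,P)\ \le\ \mathrm{CKL}_{2\beta}(Q\|P)\ \le\ 4D\,\omega(\varepsilon)^2.\tag{4}$$

Since $\mathrm{CKL}\le\mathrm{KL}$, the left inequality cannot hold without Talagrand's inequality. Its proof combines the dual form of (1) (Bobkov & Götze, 1999) with the smoothness of Kantorovich potentials at intermediate times (Lasry & Lions, 1986). A related comparison of $W_2$ with smooth test functions is given by Bołbotowski & Bouchitté (2025).

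**Corollary 4.** *Let $\mathcal Q\subset\mathcal P_2$ be any family that is $\varepsilon$-accurate for $P\in\mathcal C$. If $\widehat Q\in\mathcal Q$ minimises $\mathrm{CKL}_{2\beta}(\cdot\|P)$ to within $\eta\ge0$, then*

$$W_2(\widehat Q,P)\le4\,\omega(\varepsilon)\sqrt{D/\alpha}+2\sqrt{\eta/\alpha}.$$

This matches Theorem 1 in each of $\varepsilon$, $D$, $\alpha$ and $\beta$. The objective needs no knowledge of $\alpha$, $\varepsilon$ or the family.

### 4.1. Implications for QKL and dropout

**Proposition 5.** *Let $P\in\mathcal C$ and $Q\in\mathcal P_2$.*

*(i) If $Q$ has a $\lambda$-smooth log density on a $K$-dimensional affine subspace, then*

$$\mathrm{CKL}_\lambda(Q\|P)=\mathrm{QKL}(Q\|P)+\frac{D-K}2\log\frac\lambda{2\pi}.\tag{5}$$

*(ii) If $Q$ is Gaussian with covariance eigenvalues $v_1,\dots,v_D\ge0$, then*

$$H_\lambda(Q)=\frac D2\log\frac{2\pi}\lambda+\frac12\sum_{i=1}^D\psi(\lambda v_i),\qquad\psi(u):=\begin{cases}u&u\le1,\\1+\log u&u>1.\end{cases}$$

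*(iii) If $Q$ has finite support, then $\mathrm{CKL}_\lambda(Q\|P)-\frac D2\log\frac\lambda{2\pi}\to\mathrm{QKL}(Q\|P)$ as $\lambda\to\infty$.*

Part (i) gives the positive half of the answer to Hron et al. (2018). Over any family of distributions with $2\beta$-smooth log densities on $K$-dimensional affine subspaces, minimisers of QKL obey Corollary 4. The constant in Equation (5) turns QKL into a valid evidence bound, and makes subspaces of different dimensions comparable. It involves the curvature of the model, so it should be retained when hyperparameters are optimised.

Part (iii) goes with the negative half. Take $P=\mathcal N(0,I)$ and the family of uniform distributions on $N$ distinct points. This family is $\varepsilon$-accurate with $\varepsilon\to0$ as $N\to\infty$. However, $\mathrm{QKL}=\mathbb E_QV-\log N$, so every minimising sequence collapses to $\delta_0$, which is at distance $\sqrt D$ from $P$. Keeping $\lambda=2\beta$ finite restores consistency.

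For dropout, CKL is essentially as cheap as QKL. By Proposition 2, the entropy is a sum over the rows $\theta_i$ of the weight matrices. With row-wise Gaussian noise of variance $\sigma^2$, a row contributes $\frac12\psi(\lambda\sigma^2\|\theta_i\|^2)$ up to a constant. With Bernoulli noise, it contributes a fixed function of $\lambda\|\theta_i\|^2$ and the dropout rate, defined by a one-dimensional problem.

These results concern the objective and do not make a poor family accurate. By the Cramér–Rao bound, a family supported on $K$-dimensional subspaces has $\varepsilon^2\ge1-K/D$. When $K\ll D$, as for row-wise dropout, Corollary 4 gives optimality within the family up to a factor $O(\sqrt\kappa)$, but not closeness to the posterior.

## 5. Integrated KL divergence

QKL is obtained by adding Gaussian noise to $Q$ and letting the noise vanish. An alternative is to add the noise to both distributions (Zhang et al., 2020) and integrate over its variance (Luo et al., 2023). Write $Q_s=Q\star\mathcal N(0,sI)$, define $P_s$ likewise, and let

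$$\mathrm{IKL}_T(Q\|P):=\int_0^T\mathrm{KL}(Q_s\|P_s)\,\mathrm ds.$$

This objective is not decomposable, because $\log p_s$ is nonlinear in $V$. He et al. (2025) estimate its gradient from an unnormalised $p$ using an inner sampling loop.

**Theorem 6.** *Let $P\in\mathcal C$ and $Q\in\mathcal P_2$.*

*(i) For every $T>0$, $\ \mathrm{IKL}_T(Q\|P)\le\big(1+\tfrac12\log(1+\beta T)\big)\,W_2^2(Q,P)$.*

*(ii) For $T=1/(9\beta)$, $\ W_2^2(Q,P)\le169\,\kappa\,\mathrm{IKL}_T(Q\|P)$.*

*(iii) If $P$ is also log-concave, then for $T=1/\alpha$, $\ W_2^2(Q,P)\le16\,\mathrm{IKL}_T(Q\|P)$.*

For a standard Gaussian target, a bound of the kind in (iii) follows from the formulae of Lehec (2013) and Mikulincer (2021). Our proof uses the shared-noise coupling behind their arguments, which Alberts et al. (2025) study for general pairs of measures. Kwon et al. (2022) give a related one-sided bound in terms of a score matching loss.

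**Corollary 7.** *Let $\mathcal Q$ be $\varepsilon$-accurate for $P\in\mathcal C$. Every minimiser $\widehat Q$ of $\mathrm{IKL}_{1/(9\beta)}$ satisfies*

$$W_2(\widehat Q,P)\le14\,\varepsilon\sqrt{D/\alpha}.$$

*If $P$ is log-concave, every minimiser of $\mathrm{IKL}_{1/\alpha}$ satisfies*

$$W_2(\widehat Q,P)\le4\sqrt{1+\tfrac12\log(1+\kappa)}\ \inf_{Q\in\mathcal Q}W_2(Q,P).$$

The first bound improves the exponent from $2/3$ to $1$ on the class used in Theorem 1(i). The second also improves the factor $\sqrt\kappa$ to order $\sqrt{\log\kappa}$ on the class used in Theorem 1(ii).

## 6. Conclusion

Unbiased minibatching limits how well a variational objective can select an approximation. In the worst case, it turns a family of accuracy $\varepsilon$ into an approximation of accuracy $\varepsilon^{2/3}$. The curvature-limited evidence bound attains this rate for arbitrary families, and it identifies a setting in which QKL does too. The integrated KL divergence avoids the loss at the cost of a nonlinear dependence on the likelihood.

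Two cases remain open. For decomposable objectives that are not of ELBO type, we have not determined the optimal rate when $\varepsilon<\max\{D^{-3/4},\kappa^{-3/2}\}$. Our upper bounds also require global smoothness, which excludes networks with rectified linear activations.

# Appendix

## A. Proofs for Section 3

*Notation for this section.* Dilating $\mathbb R^D$ leaves $\kappa$ and $\varepsilon$ unchanged, so we may assume $\beta=2$ and hence $\alpha\le1/16$. Put $a:=4\alpha\le1/4$ and $n:=D-1$, and write points as $(x,y)\in\mathbb R\times\mathbb R^n$. Define

$$\Gamma:=\mathcal N(0,1/a)\otimes\mathcal N(0,I_n),\qquad\rho:=\tfrac12\varepsilon\sqrt{D/\beta}=\varepsilon\sqrt{D/8},\qquad\Delta:=\omega(\varepsilon)\sqrt{D/\alpha}.$$

The constants $c_i>0$, and those implicit in $O(\cdot)$, are universal. The two constructions we need are given in Lemmas 8 and 9 below.

*Proof of Theorem 1.* (i) Take $P_+,P_-,P_0$ from Lemma 8. Choose finitely supported $Q_1$ and $Q_0$ within distance $\min\{\rho,c_1\Delta/2\}$ of $\Gamma$ and $P_0$ respectively. The family $\{Q_0,Q_1\}$ is $\varepsilon$-accurate for all three posteriors. Moreover, $W_2(Q_0,P_\pm)$ and $W_2(Q_1,P_0)$ are at least $c_1\Delta/2$.

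If $Q_0$ is a minimiser for $P_+$ or for $P_-$, we are done. Otherwise $F(Q_1,P_\pm)<F(Q_0,P_\pm)$ for both signs. By Equation (2), $Q_1$ is then the minimiser for $P_0$.

(ii) For $\varepsilon\ge1$, use part (i), whose posteriors are then $\alpha$-strongly log-concave. For $\varepsilon<1$, take $P_\pm$ and $Q_\pm$ from Lemma 9. Since $V_+-V_-$ is Lipschitz, the strict inequality (7) survives when $Q_\pm$ are replaced by sufficiently close finitely supported distributions. We may also keep $W_2(Q_\pm,P_\pm)\le2\rho$ and $W_2(Q_\mp,P_\pm)\ge c_2\Delta/2$. For $F$ of ELBO type, $R$ cancels from

$$[F(Q_+,P_+)-F(Q_-,P_+)]+[F(Q_-,P_-)-F(Q_+,P_-)],$$

and what remains is the left side of (7). One of the two brackets is therefore positive. For the corresponding posterior, the distant member of $\{Q_+,Q_-\}$ is the minimiser. $\square$

AUXILIARY LEMMAS

**Lemma 8.** *Assume $\varepsilon\ge\max\{D^{-3/4},\kappa^{-3/2}\}$. There are $P_+,P_-,P_0\in\mathcal C$ with $p_0\propto\sqrt{p_+p_-}$ such that*

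$$W_2(\Gamma,P_\pm)\le\rho,\qquad W_2(P_0,\mu)\ge c_1\Delta\quad\text{for }\mu\in\{\Gamma,P_+,P_-\}.$$

*The reflection $y\mapsto-y$ exchanges $P_+$ and $P_-$. If $\varepsilon\ge1$, all three potentials are $\alpha$-strongly convex.*

*Proof of Lemma 8.* In both cases below, $x$ has law $\mathcal N(0,1/a)$ under $\Gamma$, $P_+$ and $P_-$. For the last inequality, it thus suffices to separate this law from the $x$-marginal of $P_0$. Potentials are written up to additive constants.

*Case $\varepsilon\ge1$.* Let $b=\sqrt a/4$, $x_0=\varepsilon\sqrt{D/a}$, and

$$V_\pm=\tfrac a2x^2+\tfrac12\big(y_1\mp b(x-x_0)\big)^2+\tfrac12\textstyle\sum_{i\ge2}y_i^2.$$

The $(x,y_1)$ block of the Hessian has determinant $a$ and trace at most $2$, so its eigenvalues lie in $[a/2,2]$. Hence $V_\pm$ and their average are $2$-smooth and $\alpha$-strongly convex. Shifting $y_1$ by $\pm b(x-x_0)$ transports $\Gamma$ to $P_\pm$, which gives

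$$W_2^2(\Gamma,P_\pm)\le b^2(1/a+x_0^2)=(1+\varepsilon^2D)/16\le\rho^2.$$

The average potential is $\frac a2x^2+\frac{b^2}2(x-x_0)^2+\frac12\|y\|^2$. Under $P_0$, the mean of $x$ is therefore $x_0/17=\Delta/34$.

*Case $\varepsilon<1$.* We use two universal constants: $t_0\le1/4$, to be taken small, and $A\ge8$, to be taken large. The $O(\cdot)$ constants depend on neither. Set

$$m=\varepsilon^{-1/3},\qquad L=A\sqrt{n/a}\;m^{-2},\qquad\tau(x)=\frac{t_0}{1+e^{-x/L}},\qquad\chi(u)=m^{-3}\cos(mu)\,e^{-u^2/2}.$$

The assumptions $\varepsilon\ge\kappa^{-3/2}$ and $\varepsilon\ge D^{-3/4}$ give, respectively,

$$am^2\le8,\qquad a^{-1/2}\le\sqrt2L/A\le L/5.\tag{6}$$

We have $|\tau'|\le1/L$ and $|\tau''|\le1/L^2$. Also $(1+|u|)\,|\chi^{(k)}(u)|=O(m^{k-3})$ for $k=0,\dots,3$. Take $t_0$ small enough that $t_0|\chi'|\le1/2$.

Let $g_0,\dots,g_n$ be independent standard normal variables. Define $P_\pm$ as the law of the unique solution $(x,y)$ of

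$$x=g_0/\sqrt a,\qquad y_i\pm\tau(x)\chi(y_i)=g_i.$$

Comparing $y$ with $(g_1,\dots,g_n)$ gives $W_2(\Gamma,P_\pm)\le t_0\sqrt n\,m^{-3}\le\rho$.

The Jacobian of $g\mapsto(x,y)$ is the sum of two matrices. One is diagonal, with norm at most $\max\{a^{-1/2},2\}=a^{-1/2}$. The other has a single non-zero column, of norm at most $2\sqrt{n/a}\,m^{-3}/L\le1$. The map is thus Lipschitz with constant $2a^{-1/2}=\alpha^{-1/2}$, so $P_\pm$ satisfy (1).

By a change of variables,

$$V_\pm=\tfrac a2x^2+\tfrac12\|y\|^2+\sum_iG(\pm\tau(x),y_i),$$

$$G(t,u):=tu\chi(u)+\tfrac12t^2\chi(u)^2-\log\big(1+t\chi'(u)\big).$$

Since $\chi$ is even, $G(t,-u)=G(-t,u)$, which proves the claim about the reflection. For $|t|\le t_0$,

$$\partial_tG=u\chi+t\chi^2-\frac{\chi'}{1+t\chi'}=O(m^{-2}),\qquad\partial_t^2G=\chi^2+\frac{\chi'^2}{(1+t\chi')^2}=O(m^{-4}),$$

$$\partial_t\partial_uG=\chi+u\chi'+2t\chi\chi'-\frac{\chi''}{(1+t\chi')^2}=O(m^{-1}),\qquad\partial_u^2G=O(t_0).$$

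The $xx$, $xy$ and $yy$ blocks of $\nabla^2V_\pm-\mathrm{diag}(a,I_n)$ therefore have operator norms

$$O\Big(\frac{n}{m^2L^2}\Big)=O\Big(\frac{am^2}{A^2}\Big),\qquad O\Big(\frac{\sqrt n}{mL}\Big)=O\Big(\frac{\sqrt a\,m}{A}\Big),\qquad O(t_0).$$

By (6), their sum is at most one for large $A$ and small $t_0$. Hence $V_\pm$ are $2$-smooth and $P_\pm\in\mathcal C$.

The average $V_0=(V_++V_-)/2$ is also $2$-smooth, and equals

$$V_0=\tfrac a2x^2+\tfrac12\|y\|^2+\sum_iG_0(\tau(x),y_i),\qquad G_0:=\tfrac12t^2\chi^2-\tfrac12\log(1-t^2\chi'^2).$$

For $0\le t\le t_0$, we have $0\le G_0\le1$, and

$$t\chi'^2\le\partial_tG_0=O(m^{-4}),\quad\partial_t^2G_0=O(m^{-4}),\quad\partial_t\partial_uG_0=O(m^{-3}),\quad\partial_u^2G_0=O(t_0).$$

The three blocks of $\nabla^2V_0-\mathrm{diag}(a,I_n)$ thus have norms $O(a/A^2)$, $O(\sqrt a/A)$ and $O(t_0)$. For large $A$ and small $t_0$, this gives $\nabla^2V_0\succeq\frac12\mathrm{diag}(a,I_n)\succeq\alpha I$, so $P_0\in\mathcal C$. Fix $A$ and $t_0$ from now on. Then $L$ is at least a universal multiple of $\Delta$.

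It remains to separate the marginals. If $P_0(|x|\le L)<1/2$, then $(\mathbb E_{P_0}x^2)^{1/2}\ge L/\sqrt2$. By (6), the distance between the marginals is at least $L/\sqrt2-a^{-1/2}\ge L/2$.

Suppose instead that $P_0(|x|\le L)\ge1/2$. The identity $\mathbb E_{P_0}\partial_xV_0=0$ yields

$$-a\,\mathbb E_{P_0}x\ \ge\ \mathbb E_{P_0}\Big[\tau(x)\tau'(x)\sum_i\chi'(y_i)^2\Big].$$

Here $\tau\tau'\ge0$ everywhere, and $\tau\tau'\ge c_3/L$ on $[-L,L]$. Because $0\le G_0\le1$, the conditional density of $y_i$ given $x$ is at least $e^{-1}$ times the standard normal density. Finally,

$$m^4\,\mathbb E\chi'(g_1)^2=\mathbb E\Big[e^{-g_1^2}\big(\sin mg_1+\tfrac{g_1}m\cos mg_1\big)^2\Big]$$

is positive and continuous in $m\in[1,\infty)$. It has a positive limit as $m\to\infty$ by the Riemann–Lebesgue lemma, so it is bounded below by a universal constant. Therefore $|\mathbb E_{P_0}x|\ge c_4\,nm^{-4}/(aL)=c_4L/A^2$. $\square$

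**Lemma 9.** *Assume $\varepsilon\le1$. There are $P_\pm\in\mathcal C$ with $\alpha$-strongly convex potentials $V_\pm$, and $Q_\pm\in\mathcal P_2$, such that $V_+-V_-$ is Lipschitz, $W_2(Q_\pm,P_\pm)\le\rho$, $W_2(Q_\mp,P_\pm)\ge c_2\Delta$, and*

$$\mathbb E_{Q_+}(V_+-V_-)-\mathbb E_{Q_-}(V_+-V_-)>0.\tag{7}$$

*Proof of Lemma 9.* Let $m=\varepsilon^{-1/3}$, $r=1/20$, $f(u)=rm^{-2}\sin(mu)$ and $x_0=\frac1{25}\sqrt{n/a}\,m^{-2}$. Up to additive constants, set

$$V_\pm=\tfrac a2(x\mp x_0)^2+\tfrac12\|y\|^2\pm\sum_if(y_i).$$

These potentials are $2$-smooth and $\alpha$-strongly convex. Let $Q_\pm$ be the image of $P_\pm$ under $y_i\mapsto y_i\pm\frac\varepsilon4\cos(my_i)$. Then $W_2(Q_\pm,P_\pm)\le\varepsilon\sqrt n/4\le\rho$. Comparing the means of $x$ gives $W_2(Q_\mp,P_\pm)\ge2x_0\ge c_2\Delta$.

Let $g$ be standard normal. Since $f$ is odd and $\tanh|f|\le|f|$,

$$\mathbb E_{P_+}f(y_1)=-\frac{\mathbb E[f(g)\sinh f(g)]}{\mathbb E\cosh f(g)}\ge-r^2m^{-4}.$$

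Since $|f''|\le r$, Taylor's theorem gives

$$f\big(u+\tfrac\varepsilon4\cos mu\big)\ge f(u)+r\big(\tfrac14m^{-4}-\tfrac1{32}m^{-6}\big)\cos^2mu\ge f(u)+\tfrac r5m^{-4}\cos^2mu.$$

Moreover, $\mathbb E_{P_+}\cos^2my_1\ge e^{-2r}\,\mathbb E\cos^2mg\ge e^{-2r}/2$. Together,

$$\mathbb E_{Q_+}f(y_1)\ge\big(\tfrac r{10}e^{-2r}-r^2\big)m^{-4}\ge m^{-4}/500.$$

By reflection, $\mathbb E_{Q_-}f(y_1)=-\mathbb E_{Q_+}f(y_1)$. As $V_+-V_-=-2ax_0x+2\sum_if(y_i)$, the left side of (7) is at least $4nm^{-4}(\frac1{500}-\frac1{625})>0$. $\square$

## B. Proofs for Section 4

*Notation for this section.* Let $\mathcal U_\lambda$ be the set of $\lambda$-smooth $U$ with $\int e^{-U}=1$. Take $X\sim Q$ and an independent $Z\sim\mathcal N(0,sI)$. For $U\in\mathcal U_\lambda$, Gibbs' inequality and smoothness give

$$\mathrm h(X+Z)\le\mathbb EU(X+Z)\le\mathbb EU(X)+\lambda sD/2.$$

We may also choose $e^{-U}$ to be the density of $\mathcal N(\mathbb EX,I/\lambda)$. These two observations show that

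$$\mathrm h(X+Z)-\frac{\lambda sD}2\ \le\ H_\lambda(Q)\ \le\ \frac D2\log\frac{2\pi}\lambda+\frac\lambda2\,\mathbb E\|X-\mathbb EX\|^2.\tag{8}$$

With $s=1/\lambda$, we obtain $H_\lambda(\delta_x)=\frac D2\log\frac{2\pi}\lambda$. In particular, every $U\in\mathcal U_\lambda$ is bounded below by this number.

*Proof of Proposition 2.* Finiteness follows from (8), and invariance from that of $\mathcal U_\lambda$. If $-\log q\in\mathcal U_\lambda$, it attains the infimum by Gibbs' inequality. Part (ii) restates the definition, with $U=-f+\log\int e^f$.

For (iii), write $Q=Q_1\otimes Q_2$. Potentials of the form $U_1(x_1)+U_2(x_2)$ show that $H_\lambda(Q)\le H_\lambda(Q_1)+H_\lambda(Q_2)$.

For the converse, first let $U$ be $\lambda$-smooth with at least quadratic growth. Define

$$U_2(x_2)=\mathbb E_{Q_1}U(\cdot,x_2),\qquad\nu\propto e^{-U_2},\qquad U_1(x_1)=\mathbb E_\nu U(x_1,\cdot).$$

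Both $U_1$ and $U_2$ are finite and $\lambda$-smooth, and they grow quadratically. By (ii),

$$H_\lambda(Q_2)\le\mathbb E_QU+\log\int e^{-U_2}=\mathbb E_QU-\mathbb E_{Q_1\otimes\nu}U+\mathrm h(\nu),$$

$$H_\lambda(Q_1)\le\mathbb E_{Q_1\otimes\nu}U+\log\int e^{-U_1}.$$

Jensen's inequality gives $e^{\mathrm h(\nu)-U_1(x_1)}\le\int e^{-U(x_1,x_2)}\,\mathrm dx_2$. Adding the two bounds, we get

$$H_\lambda(Q_1)+H_\lambda(Q_2)\le\mathbb E_QU+\log\int e^{-U}.$$

For a general $U\in\mathcal U_\lambda$, apply this to $(1-t)U+tU_*$, where $e^{-U_*}$ is the density of $\mathcal N(0,I/\lambda)$. This potential grows quadratically because $U$ is bounded below. Its logarithmic term is non-positive by Hölder's inequality. Let $t\downarrow0$ and take the infimum over $U$. $\square$

*Proof of Theorem 3.* Write $w=W_2(Q,P)$.

*Lower bound.* By Kantorovich duality (Villani, 2003, Theorem 2.9), there is a proper lower semicontinuous convex function $\varphi\in L^1(P)$, with conjugate $\varphi^*\in L^1(Q)$, such that

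$$\tfrac12w^2=\mathbb E_Qb-\mathbb E_Pa,\qquad a:=\varphi-\tfrac12\|\cdot\|^2,\quad b:=\tfrac12\|\cdot\|^2-\varphi^*.$$

Define

$$g(x):=\inf_y\big\{a(y)+\|x-y\|^2\big\}=M(2x)-\|x\|^2,\qquad M(z):=\inf_y\big\{\varphi(y)+\tfrac12\|y-z\|^2\big\}.$$

The Moreau envelope $M$ is convex and $1$-smooth, so $g$ is $2$-smooth. The Fenchel–Young inequality reads $b(x)\le a(y)+\frac12\|x-y\|^2$, so $g\ge b$. Hence $\mathbb E_Qg\ge\mathbb E_Pa+w^2/2$.

Put $f=\alpha g/2$. For any $\nu\in\mathcal P_2$, the definition of $g$ and Equation (1) give

$$\mathbb E_\nu f\le\tfrac\alpha2\mathbb E_Pa+\tfrac\alpha2W_2^2(\nu,P)\le\tfrac\alpha2\mathbb E_Pa+\mathrm{KL}(\nu\|P).$$

Take $\nu\propto e^fP$ restricted to a ball, and let the radius grow. This shows that $\log\mathbb E_Pe^f\le\frac\alpha2\mathbb E_Pa$. Since $f$ is $\alpha$-smooth and $\alpha\le\beta$, the function $U=V-f+\log\mathbb E_Pe^f$ belongs to $\mathcal U_{2\beta}$. Therefore

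$$\mathrm{CKL}_{2\beta}(Q\|P)\ge\mathbb E_Q(V-U)=\mathbb E_Qf-\log\mathbb E_Pe^f\ge\alpha w^2/4.$$

*Upper bound.* If $w=0$, the claim follows from Proposition 2(i), so let $w>0$. Fix $U\in\mathcal U_{2\beta}$ and put $f=V-U$, which is $3\beta$-smooth. Let $J=\mathbb E_P\|\nabla f\|^2$. Taylor's theorem along an optimal coupling gives

$$\mathbb E_Qf\le\mathbb E_Pf+w\sqrt J+\tfrac32\beta w^2.\tag{9}$$

We now show that a large $J$ forces $\mathbb E_Pf$ to be negative. For $0<t\le1/(6\beta)$, the map $S=\mathrm{id}+t\nabla f$ is a bi-Lipschitz bijection, and $\|t\nabla^2f\|\le3\beta t\le1/2$ almost everywhere. The KL divergence from $S_\#P$ to $e^{-U}$ is non-negative, so a change of variables yields

$$0\le\mathbb E_P\big[U\circ S-V-\log\det(I+t\nabla^2f)\big].$$

Smoothness of $U$, and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, give

$$U\circ S\le U+t\langle\nabla U,\nabla f\rangle+\beta t^2\|\nabla f\|^2,\qquad\log\det(I+t\nabla^2f)\ge t\,\mathrm{Tr}\nabla^2f-9\beta^2t^2D.$$

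Integration by parts gives $\mathbb E_P\mathrm{Tr}\nabla^2f=\mathbb E_P\langle\nabla V,\nabla f\rangle$. It is justified because both gradients are Lipschitz and $P\in\mathcal P_2$. Substituting, and using $\nabla U-\nabla V=-\nabla f$,

$$\mathbb E_Pf\le-tJ+\beta t^2J+9\beta^2t^2D\le-\tfrac56tJ+9\beta^2t^2D.$$

Insert this into (9) and maximise over $J\ge0$:

$$\mathbb E_Qf\le\frac{3w^2}{10t}+9\beta^2t^2D+\frac32\beta w^2.$$

Take $t=\min\{1,\varepsilon^{2/3}\}/(6\beta)$ and recall that $w^2=\varepsilon^2D/\beta$. The right side is then at most $(\frac95+\frac14+\frac32)D\,\omega(\varepsilon)^2\le4D\,\omega(\varepsilon)^2$. The supremum of the left side over $U$ is $\mathrm{CKL}_{2\beta}(Q\|P)$. $\square$

*Proof of Corollary 4.* The function $\omega$ is continuous and increasing. The right inequality in (4) therefore gives $\mathrm{CKL}_{2\beta}(\widehat Q\|P)\le4D\,\omega(\varepsilon)^2+\eta$. Now apply the left inequality. $\square$

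*Proof of Proposition 5.* (i) After an isometry, $Q=Q'\otimes\delta_0$, where $Q'$ has a $\lambda$-smooth log density on $\mathbb R^K$. Proposition 2 gives $H_\lambda(Q)=\mathrm h(Q')+\frac{D-K}2\log\frac{2\pi}\lambda$, which is Equation (5).

(ii) By Proposition 2, it is enough to treat one dimension, with variance $v$. If $\lambda v\ge1$, then $H_\lambda=\mathrm h=\frac12\log(2\pi ev)$. If $\lambda v<1$, the two sides of (8) coincide for $s=1/\lambda-v$.

(iii) Let $x_1,\dots,x_N$ be the atoms of $Q$, and let $E=-\sum_iq(x_i)\log q(x_i)$. We must show that $H_\lambda(Q)-\frac D2\log\frac{2\pi}\lambda\to E$. By (8) with $s=1/\lambda$, this difference is at least the mutual information between $X$ and $X+Z$. That tends to $E$ by Fano's inequality.

For the other direction, choose $r>0$ such that the balls $B(x_i,2r)$ are disjoint, and let $d(x)=\min_i\|x-x_i\|$. The function

$$u=\begin{cases}d^2/2&d\le r,\\r^2-(2r-d)^2/2&r<d\le2r,\\r^2&d>2r\end{cases}$$

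is $1$-smooth. Choose a function $g$ that is $\ell$-smooth for some finite $\ell$, equals $-\log q(x_i)$ on each $B(x_i,r)$, and has $\int e^{-g}<\infty$. For $\lambda>\ell$, the potential $(\lambda-\ell)u+g$ is $\lambda$-smooth and has mean $E$ under $Q$. By Proposition 2(ii),

$$H_\lambda(Q)\le E+\log\Big[\Big(\frac{2\pi}{\lambda-\ell}\Big)^{D/2}+e^{-(\lambda-\ell)r^2/2}\int e^{-g}\Big]=E+\frac D2\log\frac{2\pi}\lambda+o(1).\qquad\square$$

## C. Proofs for Section 5

*Notation and facts for this section.* Write $V_s=-\log p_s$, $K(s)=\mathrm{KL}(Q_s\|P_s)$, $w_s=W_2(Q_s,P_s)$ and $I=\mathrm{IKL}_T(Q\|P)$. Both $K(s)$ and $w_s$ are non-increasing, and $w_s\to w_0$ as $s\downarrow0$. We use the following known results.

**(F1)** For $s>0$, de Bruijn's identity states that $\frac{\mathrm d}{\mathrm ds}\mathrm h(Q_s)=\frac12\mathbb E_{Q_s}\|\nabla\log q_s\|^2\le D/(2s)$. The same holds for $P_s$.

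**(F2)** If $(Y,Y')$ is an optimal coupling of $Q_s$ and $P_s$, then

$$\mathrm h(Q_s)-\mathrm h(P_s)\ge\mathbb E\langle\nabla\log q_s(Y),Y'-Y\rangle,$$

and likewise with the two distributions exchanged. This is the displacement convexity of $-\mathrm h$ (Ambrosio et al., 2008, Section 10.1.1 and Theorem 10.4.6).

**(F3)** The map $s\mapsto w_s^2$ is locally absolutely continuous on $(0,\infty)$. For almost every $s$, with $(Y,Y')$ as in (F2),

$$-\frac{\mathrm d}{\mathrm ds}w_s^2=\mathbb E\langle\nabla\log q_s(Y)+\nabla V_s(Y'),\,Y-Y'\rangle.$$

This is Theorem 23.9 of Villani (2009), applied to the two heat flows.

**(F4)** $P_s$ satisfies (1) with $1/\alpha$ replaced by $1/\alpha+s$. This follows from tensorisation and stability under Lipschitz maps (Gozlan & Léonard, 2010).

**(F5)** We have $\nabla^2V_s\preceq\beta/(1+\beta s)$ for all $s>0$, and $\nabla^2V_s\succeq-\beta/(1-\beta s)$ for $s<1/\beta$. If $P$ is log-concave, then $\nabla^2V_s\succeq0$.

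To check (F5), note that $\nabla^2V_s(y)=s^{-1}-s^{-2}\Sigma$, where $\Sigma$ is the covariance of the density proportional to $\exp(-V(x)-\|x-y\|^2/2s)$. The Cramér–Rao bound gives $\Sigma\succeq(s^{-1}+\beta)^{-1}$. The inequality of Brascamp & Lieb (1976) gives $\Sigma\preceq(s^{-1}-\beta)^{-1}$ for $s<1/\beta$, and $\Sigma\preceq s$ in the log-concave case.

*Proof of Theorem 6.* (i) Let $(Y,Y')$ be an optimal coupling of $Q_s$ and $P_s$. By (F2) and (F5) respectively,

$$\mathbb E\langle\nabla\log q_s(Y),Y-Y'\rangle\ge\mathrm h(P_s)-\mathrm h(Q_s),$$

$$\mathbb E\langle\nabla V_s(Y'),Y-Y'\rangle\ge\mathbb E_{Q_s}V_s-\mathrm h(P_s)-\frac{\beta\,w_s^2}{2(1+\beta s)}.$$

Adding these and using (F3),

$$K(s)\le-\frac{\mathrm d}{\mathrm ds}w_s^2+\frac{\beta\,w_0^2}{2(1+\beta s)}.$$

Integration over $(0,T]$ proves (i).

(ii) and (iii). Put $\ell=9\beta/8$ in case (ii), and $\ell=0$ in case (iii). By (F5), $-\ell\preceq\nabla^2V_s\preceq\beta$ for $0<s\le T$.

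Let $Y_s=X+B_s$, where $X\sim Q$ and $B$ is an independent Brownian motion. Set $v_s=\nabla\log q_s(Y_s)$ and $\mathcal G_s=\sigma(Y_r:s\le r\le T)$. By time reversal (Haussmann & Pardoux, 1986),

$$Y_s=Y_T+\int_s^Tv_r\,\mathrm dr+\widetilde B_{T-s},\qquad0<s\le T,$$

where $\widetilde B$ is a Brownian motion for the filtration $(\mathcal G_{T-t})_t$. Let $Y'_T$ be the image of $Y_T$ under the optimal map from $Q_T$ to $P_T$. Define $Y'$ by

$$Y'_s=Y'_T+\int_s^Tv'_r\,\mathrm dr+\widetilde B_{T-s},\qquad v'_r:=-\nabla V_r(Y'_r).$$

The drift is Lipschitz, so the solution is unique and is Markov for the same filtration. By uniqueness in law, $Y'$ is distributed as a Brownian motion started from $P$. In particular, $Y'_s\sim P_s$.

We have $v_s=-\mathbb E[B_s\mid\mathcal G_s]/s$. For $s\le r$, we also have $\mathbb E[B_s\mid X,(B_u)_{u\ge r}]=sB_r/r$. It follows that $\mathbb E[v_s\mid\mathcal G_r]=v_r$. The same holds for $v'$, by the law of $Y'$ and its Markov property.

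Put $d_s=v_s-v'_s$ and $z_s=Y_s-Y'_s=z_T+\int_s^Td_r\,\mathrm dr$. The martingale property yields

$$A(s)^2:=\mathbb E\|z_s-z_T\|^2=2\int_s^T(r-s)\,\mathbb E\|d_r\|^2\,\mathrm dr,\tag{10}$$

$$\mathbb E\langle v'_s,z_s\rangle=\mathbb E\langle v'_T,z_T\rangle+\int_s^T\mathbb E\langle v'_r,d_r\rangle\,\mathrm dr.\tag{11}$$

All terms are finite for $s>0$ by (F1). Define

$$g(s):=\mathrm h(P_s)-\mathrm h(Q_s)-\mathbb E\langle v'_s,z_s\rangle.$$

By (F1) and (11),

$$g(s)-g(T)=\int_s^T\mathbb E\big[\tfrac12\|v_r\|^2-\tfrac12\|v'_r\|^2-\langle v'_r,d_r\rangle\big]\mathrm dr=\frac12\int_s^T\mathbb E\|d_r\|^2\,\mathrm dr.$$

The coupling at time $T$ is optimal, so $g(T)\ge0$ by (F2). Integrating the last display and comparing with (10) gives $A(s)^2\le4\int_s^Tg(r)\,\mathrm dr$. On the other hand, $\mathrm h(P_r)=\mathbb EV_r(Y'_r)$, so

$$g(r)=K(r)-\mathbb E\big[V_r(Y_r)-V_r(Y'_r)-\langle\nabla V_r(Y'_r),z_r\rangle\big]\le K(r)+\tfrac\ell2\,\mathbb E\|z_r\|^2.$$

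By (10), $A$ is non-increasing, and hence $(\mathbb E\|z_r\|^2)^{1/2}\le w_T+A(s)$ for $r\ge s$. We conclude that

$$w_s\le w_T+A(s),\qquad A(s)^2\le4I+2\ell T\,\big(w_T+A(s)\big)^2.$$

Finally, (F4) and the bound $TK(T)\le I$ give $w_T^2\le2\big(1+\frac1{\alpha T}\big)I$.

In case (iii), we have $A(s)\le2\sqrt I$ and $w_T\le2\sqrt I$, so $w_s\le4\sqrt I$.

In case (ii), we have $2\ell T=1/4$. Thus $A(s)\le2\sqrt I+\frac12(w_T+A(s))$, that is, $A(s)\le4\sqrt I+w_T$. Since $w_T^2\le20\kappa I$, we get $w_s\le(4+2\sqrt{20\kappa})\sqrt I\le13\sqrt{\kappa I}$.

Letting $s\downarrow0$ completes the proof. $\square$

*Proof of Corollary 7.* Apply Theorem 6(ii) or (iii) to $\widehat Q$. Then use its optimality, and apply Theorem 6(i) to an arbitrary $Q\in\mathcal Q$. For the first claim, note that $13\,(1+\frac12\log\frac{10}9)^{1/2}\le14$. $\square$
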